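\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PS}{\mathbb{P}}

\title{An effective classification of ensembles\\ by entropy and a Dehn invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble, in the sense of Tadaki, is a Martin-L\"of random sequence for a finite probability space $P$, where $P$ need not be computable and is not available as an oracle. We ask when the two-sided ensembles for $P$ can be rewritten reversibly as those for $Q$ by algorithms that commute with the shift and have no oracle for $P$ or $Q$. Without the requirement of effectiveness, entropy is the only invariant, by the theorems of Ornstein and of Keane and Smorodinsky. We show that effectiveness adds exactly one invariant,
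\[
 \delta(P)=\sum_a P(a)\otimes\ln P(a)\ \in\ \R\otimes_{\Q}(\R/\K),
\]
where $\K$ is the field of computable reals. The rewriting exists if and only if $H(P)=H(Q)$ and $\delta(P)=\delta(Q)$. This parallels the Dehn--Sydler theorem on polyhedra. As an application, a coin with noncomputable bias is effectively isomorphic to no finite probability space other than its own relabelings. The same holds for almost every finite probability space.
\end{abstract}

\section{Introduction}

Tadaki~\cite{T} proposed to identify the outcomes of infinitely repeated trials, described by a finite probability space $P$, with a Martin-L\"of random sequence for the Bernoulli measure of $P$. He called such a sequence an \emph{ensemble}. A distinctive feature of his theory is that $P$ is arbitrary, while the tests, and the observers who process the outcomes, are ordinary algorithms. He showed that ensembles are closed under several effective operations, among them shuffling, conditioning, and the application of a random variable.

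Some of these operations change the probability space, and they usually discard information. Consider instead an observer who holds the record
\[
 \dots,\mathrm{H},\mathrm{T},\mathrm{T},\mathrm{H},\mathrm{T},\mathrm{T},\mathrm{T},\mathrm{H},\dots
\]
of a biased coin, and wants to rewrite it as the record of a loaded die without losing anything. The observer applies the same program at every position. The program may inspect the record, but it is not told the bias.

\begin{quote}
\textbf{Question}: For which finite probability spaces $P$ and $Q$ can the ensembles for $P$ be rewritten reversibly as the ensembles for $Q$, by algorithms that treat all positions alike?
\end{quote}

We answer this question for all finite probability spaces. Records are taken to be infinite in both directions, since one-sided Bernoulli shifts are well known to be isomorphic only when they differ by a relabeling.

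\subsection{Historical background}

Kolmogorov and Sinai showed that isomorphic Bernoulli shifts have equal entropy. Meshalkin~\cite{Me} gave an explicit isomorphism between $(\frac14,\frac14,\frac14,\frac14)$ and $(\frac12,\frac18,\frac18,\frac18,\frac18)$, and Ornstein~\cite{O} proved that equal entropy always suffices. Keane and Smorodinsky~\cite{KS} showed that the isomorphism can be finitary, so that each letter is almost surely determined by finitely many letters of the other sequence. Their codes are built from the exact values of the probabilities. Schmidt~\cite{Sch} showed that finite expected code lengths in both directions are possible only for relabelings. Harvey, Holroyd, Peres, and Romik~\cite{HHPR} constructed finitary codes that do not depend on the source distribution. There the target is fixed and has strictly smaller entropy.

In algorithmic randomness, Kjos-Hanssen~\cite{KH} proved that an oracle for the bias of a coin does not strengthen Martin-L\"of tests; see also \cite{BGHRS,Po}. The reason is that a random sequence computes its own bias. One might therefore expect that codes, like tests, can do without the oracle, at least when $P$ and $Q$ have the same Turing degree. We show that they cannot.

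The form of our answer comes from Hilbert's third problem. Dehn showed that dissection of a polyhedron preserves not only its volume but also the sum of (length)$\,\otimes\,$(dihedral angle) over its edges, taken in $\R\otimes_\Q(\R/\pi\Q)$. Sydler~\cite{Sy} proved that these two invariants are complete. Jessen's proof~\cite{J} of this theorem uses a functional equation~\cite{JKT} which is also satisfied by entropy. The algebra of that equation was studied by Cathelineau~\cite{C} and Kontsevich~\cite{Ko}. We know of no earlier use of it in the isomorphism problem.

\subsection{Contribution of the paper}

Our main result, Theorem~\ref{main}, states that $P$ and $Q$ are effectively isomorphic if and only if they have the same entropy and the same invariant $\delta$. It also states that two spaces are effectively isomorphic as soon as each can be converted to the other by a code. No computability assumption is made on $P$ or $Q$. The invariant $\delta$ vanishes exactly on computable spaces, and for these we obtain an effective form of the Keane--Smorodinsky theorem. At the other extreme, Theorem~\ref{rigid} shows that a space whose probabilities satisfy no algebraic relation over $\K$, beyond summing to one, is effectively isomorphic only to its relabelings.

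For the necessity, we show that a pair of codes preserves relative entropy on an effectively compact set of alternative probabilities. This yields linear relations with computable coefficients, and an argument of Ax~\cite{Ax} makes the coefficients rational. For the sufficiency, we develop a calculus of cutting and reassembling processes, based on matchings like Meshalkin's. This part does not use the theorems of Ornstein or of Keane and Smorodinsky.

\subsection{Organization of the paper}

Section~\ref{prelim} fixes notation. Section~\ref{iso} defines effective isomorphism and states the main theorem. Sections~\ref{nec} and~\ref{suf} prove its two directions. Section~\ref{app} gives applications, and Section~\ref{concl} contains concluding remarks.

\section{Preliminaries}\label{prelim}

\subsection{Basic notation and definitions}

For a non-empty finite set $\Omega$, let $\PS(\Omega)$ be the simplex of probability distributions on $\Omega$. Its elements are called \emph{finite probability spaces}. A letter of probability zero never occurs in an ensemble~\cite{T}, so we delete such letters from all spaces to be classified or sampled. A space is \emph{trivial} if it has one letter. The fair coin is denoted by $U$. We put
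\[
 H(P)=-\sum_a P(a)\log_2P(a),\qquad D(P\|P')=\sum_aP(a)\ln\frac{P(a)}{P'(a)}.
\]
If $X$ is a function on $\Omega$, then $X(P)$ is its distribution, and $P_x$ is $P$ conditioned on $X=x$. A \emph{pattern} is a function from a finite subset of $\Z$ to $\Omega$. For a word or pattern $\tau$, we write $P(\tau)$ for the product of the probabilities of its letters. The same notation is used for countable spaces. The Bernoulli measure on $\Omega^\Z$ is $\lambda_P$, and $T$ is the shift.

\subsection{Computability}

The field $\K$ of computable reals is closed under exponentials and logarithms, and contains every real algebraic over it. We write $\K(P)$ for the field generated over $\K$ by the entries of $P$. A real is \emph{computable from $P$} if one algorithm approximates it to any precision when given arbitrary rational approximations to $P$.

A bounded subset of $\R^n$ is \emph{effectively compact} if its complement is a recursively enumerable union of rational open boxes. Computable maps preserve effective compactness. If a singleton is effectively compact, then its point is computable.

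\subsection{Ensembles}

A \emph{Martin-L\"of $P$-test} is a sequence of open sets $\mathcal C_n\subset\Omega^\Z$, uniformly enumerable without an oracle, such that $\lambda_P(\mathcal C_n)<2^{-n}$. A sequence $\alpha\in\Omega^\Z$ is an \emph{ensemble for $P$} if it lies outside $\bigcap_n\mathcal C_n$ for every such test. Equivalently, $\alpha(0)\alpha(1)\alpha(-1)\alpha(2)\dots$ is an ensemble in the sense of~\cite{T}. By the results of~\cite{T}, the ensembles form a shift-invariant set of measure one, and each of them satisfies the law of large numbers.

\section{Effective isomorphism of finite probability spaces}\label{iso}

Let $P\in\PS(\Omega)$ and $Q\in\PS(\Theta)$.

\begin{definition}[Effective isomorphism]
A \emph{code} $\Phi$ is given by a Turing machine whose only oracle is a sequence in $\Omega^\Z$ and whose output, if it halts, is a letter of $\Theta$. We let $\Phi(\alpha)(k)$ be its output on $T^k\alpha$. The code \emph{converts $P$ to $Q$} if, for every ensemble $\alpha$ for $P$, the sequence $\Phi(\alpha)$ is defined everywhere and is an ensemble for $Q$. The spaces are \emph{effectively isomorphic} if there are codes converting $P$ to $Q$ and $Q$ to $P$ which are mutually inverse on ensembles.
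\end{definition}

\begin{definition}[Dehn invariant]
Regard $\R$ and $\R/\K$ as vector spaces over $\Q$. The \emph{Dehn invariant} of $P$ is
\[
 \delta(P)=\sum_{a\in\Omega}P(a)\otimes\ln P(a)\ \in\ \R\otimes_\Q(\R/\K).
\]
\end{definition}

\begin{theorem}[Classification]\label{main}
For arbitrary finite probability spaces $P$ and $Q$, the following conditions are equivalent.
\begin{enumerate}
\item $P$ and $Q$ are effectively isomorphic.
\item Some code converts $P$ to $Q$, and some code converts $Q$ to $P$.
\item $H(P)=H(Q)$ and $\delta(P)=\delta(Q)$.
\end{enumerate}
\end{theorem}

Condition (iii) can be written in coordinates. Let $z=(z_i)$ be the vector obtained by concatenating $P$ and $Q$. Put $\varepsilon_i=1$ on the entries of $P$ and $\varepsilon_i=-1$ on those of $Q$. Among the numbers $\ln z_i$, choose a maximal family $x_1,\dots,x_r$ that is linearly independent over $\Q$ modulo $\K$, and write
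\begin{equation}\label{expand}
 \ln z_i=c_i+\sum_jn_{ij}x_j\qquad(c_i\in\K,\ n_{ij}\in\Q).
\end{equation}
Then (iii) holds if and only if
\begin{equation}\label{coord}
 \sum_i\varepsilon_iz_in_{ij}=0\ \text{ for every }j,\qquad\text{and}\qquad\sum_i\varepsilon_iz_ic_i=0.
\end{equation}

The implication (i) $\Rightarrow$ (ii) is trivial. For the other two implications, we first replace statements about every ensemble by statements that hold almost surely. The test in the next proof uses Kjos-Hanssen's idea~\cite{KH} of estimating $P$ from the sequence being tested.

\begin{proposition}\label{ae}
A code converts $P$ to $Q$ if and only if it is defined $\lambda_P$-almost everywhere and maps $\lambda_P$ to $\lambda_Q$. If two converting codes are mutually inverse almost everywhere, then they are mutually inverse on all ensembles.
\end{proposition}

\begin{proof}
Suppose that $\Phi$ converts $P$ to $Q$. It is defined almost everywhere, and the image of $\lambda_P$ is a stationary measure concentrated on the ensembles for $Q$. In each such ensemble, a word $\tau$ of length $n$ has frequency $Q(\tau)$. This is the law of large numbers for $Q^n$, applied to each residue class of positions modulo $n$. By bounded convergence, the image measure is $\lambda_Q$.

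Conversely, suppose that $\Phi$ is defined almost everywhere and maps $\lambda_P$ to $\lambda_Q$. Let $K_s$ be the clopen set on which its machine has not halted after $s$ steps. The polynomials $f_s(P')=\lambda_{P'}(K_s)$ decrease with $s$, and $f_s(P)\to0$. Let $\hat P_m$ be the empirical distribution of $\alpha(1),\dots,\alpha(m)$. By Chebyshev's inequality we can compute, without knowing $P$, a number $m(n,s)\ge s$ such that
\[
 \lambda_P\bigl(|f_s(\hat P_{m(n,s)})-f_s(P)|\ge2^{-n-2}\bigr)<2^{-n-s-3}.
\]
Let $\mathcal C_n$ consist of all $\alpha$ such that, for some $s$, both $\alpha\in K_s$ and $f_s(\hat P_{m(n,s)})<2^{-n-2}$. Outside the exceptional events above, $\mathcal C_n$ is contained in the first $K_s$ of measure less than $2^{-n-1}$. Hence $(\mathcal C_n)$ is a $P$-test.

Given $n$, choose $s_0$ with $f_{s_0}(P)<2^{-n-2}$. Along any ensemble, the law of large numbers gives $f_s(\hat P_{m(n,s)})\le f_{s_0}(\hat P_{m(n,s)})<2^{-n-2}$ for large $s$. An ensemble on which the machine diverged would thus fail the test. So $\Phi$ is defined on all ensembles. Its values on them are ensembles, since a $Q$-test pulls back to a $P$-test.

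Finally, the set on which a composite $\Psi\Phi$ outputs a letter different from $\alpha(k)$ at position $k$ is open. If it is null, it is empty.
\end{proof}

\section{The proof of the implication (ii) $\Rightarrow$ (iii)}\label{nec}

We need three lemmas. For a pattern $\tau$, let $\Phi^{-1}[\tau]$ be the open set of all $\alpha$ such that $\Phi(\alpha)(k)$ is defined and equals $\tau(k)$ throughout the domain of $\tau$. Call a pair $(P',Q')\in\PS(\Omega)\times\PS(\Theta)$ \emph{admissible for $\Phi$} if
\[
 \lambda_{P'}(\Phi^{-1}[\tau])\le Q'(\tau)\qquad\text{for every pattern }\tau.
\]
We do not require $\Phi$ to be defined $\lambda_{P'}$-almost everywhere. For this reason, the failure of admissibility can be detected in finite time.

The first lemma is a large deviation estimate of the kind used for finitary codes by Marton and Shields~\cite{MS}.

\begin{lemma}\label{div}
Suppose that $\Phi$ converts $P$ to $Q$, and that $(P',Q')$ is admissible for $\Phi$ and has positive entries. Then $D(Q\|Q')\le D(P\|P')$.
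\end{lemma}

\begin{proof}
Let $0<\epsilon<1/2$. Choose $r$ such that, with $\lambda_P$-probability greater than $1-\epsilon$, the machine halts with all its queries in $[-r,r]$. For a pattern $\sigma$ on $[1-r,n+r]$, let $\tau_\sigma$ record the outputs at those positions of $[1,n]$ where the machine halts within radius $r$.

Let $A_n$ be the set of all $\sigma$ such that each letter $a$ occurs $nP(a)\pm\epsilon n$ times in $\sigma$, the domain of $\tau_\sigma$ has at least $(1-\epsilon)n$ points, and each letter $b$ occurs $nQ(b)\pm2\epsilon n$ times in $\tau_\sigma$. By the ergodic theorem, $P(A_n)\ge1/2$ for large $n$. There is a constant $c$, independent of $n$ and $\epsilon$, such that every $\sigma\in A_n$ satisfies
\[
 P'(\sigma)\ge P(\sigma)e^{-n(D(P\|P')+c\epsilon)},\qquad
 Q'(\tau_\sigma)\le Q(\tau_\sigma)e^{-n(D(Q\|Q')-c\epsilon)}.
\]
The patterns $\tau_\sigma$ have at most $2^{nH(\epsilon,1-\epsilon)}$ different domains, and those with a given domain have total $Q$-probability at most one. Summing over the distinct patterns $\tau=\tau_\sigma$, we obtain from admissibility that
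\[
 \tfrac12e^{-n(D(P\|P')+c\epsilon)}\le P'(A_n)\le\sum_\tau Q'(\tau)
 \le2^{nH(\epsilon,1-\epsilon)}e^{-n(D(Q\|Q')-c\epsilon)}.
\]
Take $n$th roots, let $n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

An effectively compact set may have no computable point. Its linear span is nevertheless computable.

\begin{lemma}\label{span}
If $Y\subset\R^n$ is effectively compact, then the matrix of the orthogonal projection onto the span of $Y$ has entries in $\K$.
\end{lemma}

\begin{proof}
Choose a basis $y_1,\dots,y_r\in Y$ of the span. Enclose the $y_j$ in closed rational boxes $O_j$ so small that every tuple in $\prod_jO_j$ is linearly independent. The projection onto the span of such a tuple is a computable function of the tuple. On the non-empty effectively compact set $\prod_j(Y\cap O_j)$, this function is constantly equal to the required matrix. That matrix therefore forms an effectively compact singleton.
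\end{proof}

The third lemma is the central step of Ax's theorem~\cite{Ax}, applied over $\K$. Let $d$ be the universal derivation of $\R$ over $\K$, with values in the real vector space of K\"ahler differentials. We use two published results.

\begin{itemize}
\item[(K)] \emph{Kirby~\cite[Theorem~1.1]{Ki}.} Call a derivation $\partial\colon\R\to\R$ \emph{exponential} if $\partial e^x=e^x\partial x$ for all $x$. Suppose that every exponential derivation vanishing on $\K$ vanishes at $t$. Then $t$ is a coordinate of a solution, with nonzero Jacobian, of a system of $n$ exponential polynomial equations in $n$ unknowns with coefficients in $\K$.
\item[(R)] \emph{Rosenlicht~\cite[Proposition~4]{Ro}.} Let $b_1,\dots,b_m\in\K$ be linearly independent over $\Q$, and let $u_1,\dots,u_m,v\in\R$ with all $u_l\ne0$. If $\sum_lb_l\,du_l/u_l=dv$, then every $u_l$ is algebraic over $\K$.
\end{itemize}

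The solution in (K) is an isolated zero of a computable map, so that $t\in\K$.

\begin{lemma}\label{ax}
Put $\omega(x)=e^{-x}d(e^x)-dx$. If $x_1,\dots,x_r$ are linearly independent over $\Q$ modulo $\K$, then $\omega(x_1),\dots,\omega(x_r)$ are linearly independent over $\R$.
\end{lemma}

\begin{proof}
Otherwise, take a nontrivial relation $\sum_jt_j\omega(x_j)=0$ with as few nonzero coefficients as possible, one of them equal to $1$. Let $\partial$ be an exponential derivation vanishing on $\K$. Its Lie derivative $\mathcal L$ acts on differentials by $\mathcal L(t\,dx)=\partial t\,dx+t\,d(\partial x)$, and
\[
 \mathcal L\omega(x)=d(e^{-x}\partial e^x-\partial x)=0.
\]
Hence $\sum_j\partial t_j\,\omega(x_j)=0$. This relation is shorter, so all $\partial t_j$ vanish. By (K), all $t_j$ belong to $\K$.

Write $t_j=\sum_lb_lm_{lj}$, where the $m_{lj}$ are integers and the $b_l\in\K$ are linearly independent over $\Q$. With $u_l=\exp(\sum_jm_{lj}x_j)$, the relation becomes $\sum_lb_l\,du_l/u_l=d(\sum_jt_jx_j)$. By (R), each $u_l$ is computable. Thus $\sum_jm_{lj}x_j\in\K$, and all $m_{lj}$ vanish. This is a contradiction.
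\end{proof}

\begin{proof}[Proof of {\rm(ii) $\Rightarrow$ (iii)}]
Let $\Phi$ convert $P$ to $Q$, and let $\Psi$ convert $Q$ to $P$. Factor maps do not increase entropy, so $H(P)=H(Q)$.

Fix a positive rational below all entries of $z=(P,Q)$. Let $Z$ be the set of all $z'=(P',Q')$ with entries at least this rational such that $(P',Q')$ is admissible for $\Phi$ and $(Q',P')$ is admissible for $\Psi$. Then $Z$ is effectively compact and contains $z$. Lemma~\ref{div}, applied in both directions, gives $D(P\|P')=D(Q\|Q')$ on $Z$. Since the entropies agree,
\[
 \sum_i\varepsilon_iz_i\ln z_i'=0\qquad\text{for all }z'\in Z.
\]
Let $\Pi$ be the orthogonal projection onto the span of the vectors $(\ln z'_i)_i$ with $z'\in Z$. It fixes $(\ln z_i)_i$ and annihilates $(\varepsilon_iz_i)_i$. By Lemma~\ref{span}, its entries are constants for $d$. Therefore
\[
 \sum_i\varepsilon_iz_i\,d(\ln z_i)=\sum_{i,l}\varepsilon_iz_i\Pi_{il}\,d(\ln z_l)=0.
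\]
Also $\sum_i\varepsilon_i\,dz_i=d(1-1)=0$. Subtracting, we obtain $\sum_i\varepsilon_iz_i\,\omega(\ln z_i)=0$. The map $\omega$ is $\Q$-linear and vanishes on $\K$, so \eqref{expand} turns this into
\[
 \sum_j\Bigl(\sum_i\varepsilon_iz_in_{ij}\Bigr)\omega(x_j)=0.
\]
By Lemma~\ref{ax} every coefficient is zero, which means that $\delta(P)=\delta(Q)$.
\end{proof}

\section{The proof of the implication (iii) $\Rightarrow$ (i)}\label{suf}

We first construct an isomorphism with the help of two auxiliary processes. One is a \emph{base}, which is only read. The other is a \emph{catalyst}, which is rewritten but keeps its distribution. We then obtain both from $P$ and $Q$ themselves.

\subsection{Processes and slots}

A \emph{process} is a random array $\Z\times\N\to\N$ whose law is invariant and ergodic under the shift of the first coordinate. Letters and words are represented by natural numbers, and countably many arrays are merged by a pairing function. We identify $P$ with the process of law $\lambda_P$. Codes between processes are defined as before, except that the machine receives the row number as an input. We write $B\cong B'$ if there are almost surely defined, mutually inverse codes carrying each law to the other. By Proposition~\ref{ae}, our aim is to prove $P\cong Q$.

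A \emph{slot set} over a process $B$ is a random set $S\subset\Z\times\N$ whose indicator is the image of $B$ under an almost surely defined code. Its \emph{density} is the expected number of its points in $\{0\}\times\N$. To \emph{fill} $S$ with a countable probability space $M$ is to write in its slots letters of distribution $M$, independently given $B$. The result is again ergodic, being a factor of the product of $B$ with an i.i.d.\ array.

An \emph{extension} $X$ of $B$ consists of the letters added in finitely many rounds of filling. Each round may fill countably many uniformly given slot sets, which may depend on the earlier rounds. We write $B+X$ for the whole process. Sums of extensions are formed independently given $B$. We write $X\cong_BY$ if there is an isomorphism $B+X\cong B+Y$ that leaves $B$ unchanged. Such isomorphisms can be added, and countably many can be added if they are given uniformly.

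A \emph{tree over $M$} is a decidable prefix-free set $\Lambda$ of non-empty words with $\sum_{\sigma\in\Lambda}M(\sigma)=1$. We regard it as a probability space.

\begin{lemma}\label{tree}
Let $\Lambda$ be a tree over $M$ with finite mean length $\ell$. Let $S$ and $S'$ be slot sets over $B$ with finite densities $t$ and $t\ell$. Then $S$ filled with $\Lambda$ is isomorphic over $B$ to $S'$ filled with $M$. The codes are obtained uniformly from the algorithms for $S$, $S'$, and $\Lambda$.
\end{lemma}

\begin{proof}
Start with $S'$ filled with $M$ and with an empty word in each slot of $S$. Run through a computable list of all triples $(i,j,e)\in\N\times\N\times\Z$. At step $(i,j,e)$, do the following for all $k\in\Z$ at once. If $(k,i)\in S$ holds a word not yet in $\Lambda$, and $(k+e,j)\in S'$ holds an unread letter, then read that letter and append it to the word. The state of any slot after finitely many steps can be computed from finitely many entries.

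The decision to read a letter depends only on $B$ and on letters already read. By induction on the steps, the history therefore has the same law as in the following experiment. Each slot of $S$ owns an independent infinite $M$-distributed sequence, and each reading reveals its next letter. In that experiment, each word grows along the prefix of its sequence that belongs to $\Lambda$. These prefixes are independent with distribution $\Lambda$.

By stationarity, the density of the letters eventually read equals the expected total length of the final words in column $0$. This is at most $t\ell$, with equality if and only if almost surely every word is completed. Since $S'$ has density $t\ell$, all words are almost surely completed if and only if all letters are almost surely read.

An incomplete word and an unread letter cannot both remain forever, since they would have met at their step. By ergodicity, one of the two events therefore has probability one, and hence both do. So the procedure is an almost surely defined code with the correct output law. The inverse code replays the steps using the completed words.
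\end{proof}

Taking the words of length one, we see that a filled slot set of finite density is determined, up to isomorphism over $B$, by its density $t$ and by $M$. We denote it by $t[M]$. Whenever slot sets of the indicated finite densities are uniformly available, we have
\begin{align}
 \textstyle\sum_it_i[M]&\cong_B\textstyle\bigl(\sum_it_i\bigr)[M],\label{add}\\
 t[\Lambda]&\cong_Bt\ell\,[M],\qquad\text{in particular }t[M^n]\cong_Bnt[M],\label{unfold}\\
 t[M]&\cong_B\textstyle t[X(M)]+\sum_xtM(X=x)\,[M_x].\label{chain}
\end{align}
Here $X$ is any computable function on letters. Rule \eqref{add} follows by taking a disjoint union, and \eqref{unfold} is Lemma~\ref{tree}. For \eqref{chain}, add the values of $X$ to the base. The slots with value $x$ have density $tM(X=x)$ and are conditionally filled with $M_x$. Lemma~\ref{tree} moves their letters to a slot set of the same density that depends only on $B$.

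We next produce slot sets of prescribed density, adapting the polynomial expansion of Keane and O'Brien~\cite{KO}. Let $R$ be a nontrivial finite space. We say that $B$ \emph{has an $R$-stream} if some machine almost surely computes from $B$ a one-sided i.i.d.\ sequence with distribution $R$. No stationarity is required of this machine.

\begin{lemma}\label{density}
Suppose that $B$ has an $R$-stream and that $t>0$ is computable from $R$. Then for every computable $c>0$ there is a slot set of density $ct$ over $B$, obtained uniformly from an algorithm for $c$.
\end{lemma}

\begin{proof}
Fix an algorithm computing $t$ from $R$, and a rational $r_*\in(0,t)$. For $R'$ in the simplex, let $f(R')\le\infty$ be the supremum of $r_*$ and of all lower bounds that the algorithm produces from finitely many correct approximations to $R'$. Here correctness is defined by strict inequalities. Then $f$ is lower semicomputable and $f(R)=t$. So $cf$ is the limit of a computable nondecreasing sequence of positive continuous functions $f_n$.

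Choose inductively polynomials $g_n$ with nonnegative rational coefficients such that
\[
 f_n-2^{-n}<g_0+\dots+g_n<f_n
\]
on the simplex. They exist by Bernstein approximation, because $f_n-\sum_{i<n}g_i$ is positive, and they can be found by search. Expanding them into monomials gives $ct=\sum_jr_jR(\sigma_j)$, with computable lists of rationals $r_j\in[0,1]$ and words $\sigma_j$.

Make $(0,j)$ a slot if the stream begins with $\sigma_j$ and the fair bits extracted from the rest of the stream by von Neumann's method form a binary expansion of a real less than $r_j$. This is almost surely decidable and has probability $r_jR(\sigma_j)$. Define the other columns by shifting $B$.
\end{proof}

\subsection{Computable probability spaces}

Let $M$ be a finite or countably infinite space whose letters are computably listed, whose probabilities are positive and uniformly computable, and whose entropy is finite and computable. We use an effective version of the interval method of simulation~\cite{KY,HH}.

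Place consecutive open intervals $I_a$ of lengths $M(a)$ in $(0,1)$. By approximating finitely many endpoints, we can decide whether to accept a binary word of length $j$ with label $a$, in such a way that the following hold. If the word is accepted, its closed dyadic interval lies in $I_a$. If that interval is at distance at least $2^{-j}$ from the complement of $I_a$, the word is accepted. The minimal accepted words form a tree $\Lambda$ over $U$, called the \emph{interval tree} of $M$. Its label has distribution $M$, and
\begin{equation}\label{tail}
 \Pr(\text{label}=a,\ \text{length}>j)\le\min\{M(a),2^{2-j}\}.
\end{equation}
The sum of the right-hand side over $j\ge0$ is at most $M(a)(5-\log_2M(a))$. Hence the mean length $\ell$ is at most $H(M)+5$. The same bounds show that $\ell$ and the entropies of the conditional spaces $\Lambda_a$ are uniformly computable. Each $\Lambda_a$ has an infinite decidable set of letters, so it is again a space of the kind considered. Since $H(\Lambda)=\ell$,
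\begin{equation}\label{waste}
 \sum_aM(a)H(\Lambda_a)=\ell-H(M)\le5.
\end{equation}

The next proof groups an infinite sum in two ways, as in the Eilenberg swindle.

\begin{lemma}\label{swindle}
Suppose that $B$ has an $R$-stream and that $t>0$ is computable from $R$. For every computable finite space $M$ and computable $\epsilon>0$,
\[
 t[M]+t\epsilon\,[U]\cong_Bt(H(M)+\epsilon)[U].
\]
\end{lemma}

\begin{proof}
We define computable pairs $(c_v,M_v)$ indexed by the nodes $v$ of a rooted tree, with $(1,M)$ at the root. Nodes are finite sequences of natural numbers, and $\#v\in\N$ is the code number of $v$. Given $(c_v,M_v)$, compute $n$ with $5c_v/n<\epsilon2^{-\#v-2}$, and form the interval tree $\Lambda$ of $M_v^n$. For each letter $a$ of $M_v^n$, give $v$ a child with the pair $(c_vM_v^n(a)/n,\ \Lambda_a)$.

Put $h_v=c_vH(M_v)$, and let $g_v$ be the sum of $h_w$ over the children $w$ of $v$. By \eqref{waste}, the $g_v$ are uniformly computable, $g_v<\epsilon2^{-\#v-2}$, and $h_v+g_v=c_v\ell/n$. Thus $g=\sum_vg_v$ is computable and less than $\epsilon$. Lemma~\ref{density} provides all the slot sets below. Rules \eqref{unfold} and \eqref{chain} give, uniformly in $v$,
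\begin{equation}\label{family}
 tc_v[M_v]+\sum_{w\text{ child of }v}tc_w[M_w]\ \cong_B\ \frac{tc_v}{n}[\Lambda]\ \cong_B\ t(h_v+g_v)[U].
\end{equation}

Consider $\sum_vtc_v[M_v]$. Applying \eqref{family} at all nodes of even depth, and then \eqref{add}, turns it into $t(H(M)+g)[U]$. Applying \eqref{family} at all nodes of odd depth turns it into $t[M]+tg[U]$. Add $t(\epsilon-g)[U]$ to both.
\end{proof}

\subsection{Isomorphism with a catalyst}

\begin{lemma}\label{alg}
If $\delta(P)=\delta(Q)$, then every entry of $Q$ is algebraic over $\K(P)$.
\end{lemma}

\begin{proof}
Otherwise some derivation $\partial$ of $\R$ vanishes on $\K(P)$ but not on all entries of $Q$. The rule $t\otimes x\mapsto\partial t\cdot e^{-x}\partial(e^x)$ defines an additive map on $\R\otimes_\Q(\R/\K)$. It sends $\delta(P)$ to $0$, and $\delta(Q)$ to $\sum_b(\partial Q(b))^2/Q(b)>0$.
\end{proof}

For the rest of this section, assume condition (iii). The case of entropy zero is immediate, so let $P$ and $Q$ be nontrivial. Put $\F=\K(P,Q)$. Every element of $\F$ is algebraic over $\K(P)$, and hence computable from $P$. The same holds with $Q$ in place of $P$.

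The next proof solves the functional equation of Jessen, Karpf, and Thorup~\cite{JKT} over $\F$, with prescribed values on $\K$.

\begin{lemma}\label{catalyst}
There is a finite formal sum $C=\sum_it_i[(u_i,1-u_i)]$, with $t_i,u_i\in\F$, $t_i>0$, and $0<u_i<1$, such that
\[
 s[P]+\tfrac snC\ \cong_B\ s[Q]+\tfrac snC
\]
for every process $B$ with a $P$-stream, every computable $s>0$, and every $n\ge1$.
\end{lemma}

\begin{proof}
Consider finite formal sums of symbols $t[M]$, where $t\in\F_{>0}$ and $M$ is a finite space with entries in $\F$. Let $\sim$ be the congruence generated by the finite instances of \eqref{add} and \eqref{chain}, by $t[M]\sim0$ for trivial $M$, and by
\[
 t[M]+t[U]\sim t(H(M)+1)[U]\qquad\text{for computable }M.
\]
By Lemmas~\ref{density} and~\ref{swindle}, congruent sums are isomorphic over $B$. The congruence is preserved by scaling. By \eqref{add}, the group of differences $V$ of the quotient monoid is therefore a vector space over $\F$. We claim that $[P]=[Q]$ in $V$.

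For $x,y\in\F_{>0}$, put $G(x,y)=(x+y)[(\frac{x}{x+y},\frac{y}{x+y})]\in V$. Then $G$ is symmetric and $G(tx,ty)=tG(x,y)$. Applying \eqref{chain} to a three-letter space in two ways gives
\[
 G(x,y)+G(x+y,w)=G(y,w)+G(x,y+w).
\]
Consequently the operations
\begin{align*}
 (x,v)+(y,v')&=(x+y,\ v+v'+G(x,y)),\\
 (x,v)\cdot(y,v')&=(xy,\ xv'+yv)
\end{align*}
on $\F_{>0}\times V$ are commutative, associative, and distributive, and addition is cancellative. Let $E$ be the ring of differences, and let $\pi\colon E\to\F$ be the projection. Every element of $E$ with positive projection is a pair $(x,v)$. Thus the kernel of $\pi$ consists of the elements $(1,v)-(1,0)$. The product of two such elements is zero, because $(1,v+v')+(1,0)=(1,v)+(1,v')$.

For computable $M$ we have $[M]=H(M)[U]$ in $V$. It follows that the map $c\mapsto(c,\,c\log_2c\,[U])$ on $\K_{>0}$ preserves sums and products. It defines a ring homomorphism $\K\to E$, which we extend to a ring homomorphism $\psi\colon\F\to E$ with $\pi\psi=\mathrm{id}$. To do so, first lift a transcendence basis of $\F$ over $\K$ arbitrarily. This is possible because every element outside $\ker\pi$ is a unit. Then take any lift $y$ of a primitive element of the remaining finite extension. If $f$ is its minimal polynomial, with lifted coefficients, then $y-f(y)/f'(y)$ is a root of $f$, since $(\ker\pi)^2=0$.

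Write $\psi(x)=(x,xL(x))$ for $x>0$. Then $L(xy)=L(x)+L(y)$, and $L(c)=\log_2c\,[U]$ for computable $c$. Rule \eqref{chain} gives $\sum_a(M(a),0)=(1,[M])$ in $E$. The identity $\sum_a\psi(M(a))=(1,0)$ therefore yields
\[
 [M]=-\sum_aM(a)L(M(a)).
\]
By \eqref{expand} and \eqref{coord},
\[
 [Q]-[P]=\sum_i\varepsilon_iz_iL(z_i)
 =\sum_i\varepsilon_iz_i\Bigl(\frac{c_i}{\ln2}[U]+\sum_jn_{ij}L(e^{x_j})\Bigr)=0.
\]
This proves the claim.

Hence $[P]+C\sim[Q]+C$ for some formal sum $C$. By \eqref{chain}, we may assume that $C$ involves only two-letter spaces. Scale this congruence by $s/n$ and apply it $n$ times, reusing the catalyst each time.
\end{proof}

\subsection{Removal of the catalyst}

We now simulate the coins of $C$ from $P$. Exact simulations of smooth functions of a bias are known from Nacu and Peres~\cite{NP}. We need an effective version in several variables, and obtain it by a randomized telescoping sum; compare~\cite{KKLS}.

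\begin{lemma}\label{factory}
For every $u\in\F\cap(0,1)$ there are a tree $\Lambda$ over $P$ and a computable $X\colon\Lambda\to\{0,1\}$ such that $\Lambda(X=1)=u$, and the mean length of $\Lambda$ is finite and computable from $P$.
\end{lemma}

\begin{proof}
Choose a transcendence basis $\zeta$ of $\K(P)$ over $\K$ among the entries of $P$. Then $u$ is a simple root of a polynomial with coefficients in $\K[\zeta]$. The resulting implicit function is analytic and computable on a small rational box around $\zeta$. Joining it to the constant $1/2$ by a computable smooth cut-off, we obtain a computable $C^3$ function $f\colon\R^\Omega\to(0,1)$ with $f(P)=u$.

For a word $\sigma$ of length $n$ and for $m\le n$, let $f_m(\sigma)$ be the average of $f$ over the empirical distributions of all subsamples of $m$ positions. The expectation $b_m$ of $f_m$ under $P^n$ does not depend on $n$, and $b_m\to u$.

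Given $\sigma$, the empirical distribution of a subsample has as its mean the empirical distribution of $\sigma$. Its covariance is $(\frac1m-\frac1n)\Sigma_\sigma$, with a bounded matrix $\Sigma_\sigma$ not depending on $m$. Its third absolute central moments are $O(m^{-3/2})$, by Hoeffding's inequality for sampling without replacement~\cite{Ho}. For $n$ divisible by $4$, Taylor's formula therefore gives, uniformly in $\sigma$,
\[
 e_n:=2f_n-3f_{n/2}+f_{n/4}=O(n^{-3/2}),
\]
since the terms of order at most two cancel. With $n_j=2^jn_0$, where $4$ divides $n_0$, the following sum telescopes:
\[
 u=\mathrm E(2f_{n_0}-f_{n_0/2})+\sum_{j\ge1}\mathrm E\,e_{n_j}.
\]
Choose an integer $A$ with $|e_n|<\frac12An^{-3/2}$ for all $n$. Put $w_j=An_j^{-3/2}$ for $j\ge1$, and $w=\sum_{j\ge1}w_j$. Take $n_0$ so large that $w<1$ and that $(2f_{n_0}-f_{n_0/2}-w/2)/(1-w)$ lies in $(0,1)$ for every word. This is possible because $f$ is bounded away from $0$ and $1$ on the simplex.

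The simulation chooses $j\ge1$ with probability $w_j$, or $j=0$ with probability $1-w$, and reads $n_j$ letters. If $j=0$, it outputs $1$ with the probability just specified. Otherwise it outputs $1$ with probability $\frac12+e_{n_j}/w_j$. In total, it outputs $1$ with probability $u$.

Make both random choices by interval trees, using von Neumann bits from further letters. By \eqref{tail}, the number of these further letters has an exponential tail. The words on which the simulation stops thus form a tree with $\Pr(\text{length}>l)=O(l^{-3/2})$. These probabilities are uniformly computable from $P$, and so is their sum.
\end{proof}

The next argument is modeled on Zylev's cancellation theorem for polyhedra~\cite{Zy}. One part of the material serves as the catalyst for another.

\begin{lemma}\label{relative}
Let $\Gamma$ be the process of a nontrivial computable coin. Then $t[P]\cong_\Gamma t[Q]$ for every computable $t>0$.
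\end{lemma}

\begin{proof}
Split $t[P]$ over $\Gamma$ as $\frac t4[P]+\frac t4[P]+\frac t2[P]$. Let $B$ consist of $\Gamma$ and the first summand. It has a $P$-stream, obtained by reading the slots in a computable order.

Let $C$ be as in Lemma~\ref{catalyst}, and put $\epsilon=t/(2n)$. Let $\Lambda^i$ be the tree for $u_i$ given by Lemma~\ref{factory}, with mean length $\ell_i$. By \eqref{unfold} and \eqref{chain},
\[
 \epsilon t_i\ell_i[P]\ \cong_B\ \epsilon t_i[(u_i,1-u_i)]+\epsilon t_iu_i[\Lambda^i_1]+\epsilon t_i(1-u_i)[\Lambda^i_0].
\]
For large $n$, the number $\frac t4-\epsilon\sum_it_i\ell_i$ is positive. It is computable from $P$, as are all the densities above, so Lemma~\ref{density} applies. Hence $\frac t4[P]\cong_B\epsilon C+Y$ for some extension $Y$ of $B$. Lemma~\ref{catalyst} now gives
\[
 \tfrac t4[P]+\tfrac t2[P]\cong_BY+\epsilon C+\tfrac t2[P]\cong_BY+\epsilon C+\tfrac t2[Q]\cong_B\tfrac t4[P]+\tfrac t2[Q].
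\]
The slot sets at both ends may be chosen over $\Gamma$. Thus $t[P]\cong_\Gamma\frac t2[P]+\frac t2[Q]$. By symmetry, the right-hand side is also isomorphic over $\Gamma$ to $t[Q]$.
\end{proof}

\subsection{Removal of the base}

Let $\Gamma$ be a coin which shows $1$ with a small rational probability $\gamma$, and put $\eta=H(\Gamma)$. Call $k\in\Z$ a \emph{start} if its distance from the last $1$ of $\Gamma$ at or before $k$ is divisible by $20$, and $\Gamma$ has no $1$ in $[k+1,k+19]$. Distinct starts are at least $20$ apart. Their density is the rational number
\[
 \rho=\frac{\gamma(1-\gamma)^{19}}{1-(1-\gamma)^{20}}.
\]
As $\gamma\to0$, we have $\rho\to1/20$ and $\eta\to0$. Put $s=8\rho<1/2$.

\begin{lemma}\label{base}
For all sufficiently small $\gamma$, there is an extension $P^-$ of $\Gamma$ such that
\[
 P\cong\Gamma+P^-+(1-s)[P]\qquad\text{and}\qquad P^-+\eta[U]\cong_\Gamma s[P].
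\]
\end{lemma}

\begin{proof}
Choose distinct letters $a,b$ of $P$, and call the words $aaababb$ and $aaabbab$ \emph{markers}. They have the same probability; let $m$ be the sum of the two. Occurrences of markers never overlap, since a marker ends in $b$ and contains $aaa$ only at its beginning. Take $\gamma$ so small that $2\eta<\rho m$.

Let $W$ be obtained from the process $P$ by erasing the fifth and sixth letters of every marker. Exchanging the two markers at a given position preserves both $\lambda_P$ and $W$. So, given $W$, the erased pairs are independent fair bits, and $P\cong W+m[U]$. The letters that immediately follow the successive markers to the right of the origin are never erased. By the strong Markov property, they form a $P$-stream for $W$.

Apply Lemma~\ref{swindle} over $W$ with $t=1$, $M=\Gamma$, and $\epsilon=\eta$, placing the letters of $\Gamma$ on $\Z\times\{0\}$. This gives
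\[
 P\cong(W\times\Gamma)+(m-\eta)[U].
\]
The markers that do not begin at a start have density $m-\rho m$. By Lemma~\ref{tree} over $W\times\Gamma$, we may move this density of fair bits to these markers and use the bits to fill in the erased pairs. We obtain $\Gamma$ together with a $P$-sequence in which only the markers beginning at starts are erased. Fair bits of density $\rho m-\eta$ are left over.

Let $\bar P$ be obtained from $P^8$ by identifying $aaababbc$ with $aaabbabc$ for every letter $c$. Cutting out the blocks $[k,k+7]$ at the starts $k$ presents the partially erased sequence as $\rho[\bar P]+(1-s)[P]$ over $\Gamma$. The process $\Gamma+\rho[\bar P]$ has a $P$-stream, formed by the eighth letters of the blocks. So the leftover bits can be moved to a slot set over this process. Let $P^-$ be the resulting extension of $\Gamma$, consisting of $\rho[\bar P]$ and then $(\rho m-\eta)[U]$. This proves the first assertion.

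The extension $P^-+\eta[U]$ contains fair bits of total density $\rho m$. This is exactly the density of the blocks with an erased pair. Filling these in gives $\rho[P^8]$, which is isomorphic over $\Gamma$ to $s[P]$ by \eqref{unfold}.
\end{proof}

\begin{proof}[Proof of {\rm(iii) $\Rightarrow$ (i)}]
Choose $\gamma$ so that Lemma~\ref{base} applies to both $P$ and $Q$. By that lemma and Lemma~\ref{relative},
\begin{align*}
 P^-+(1-s)[P]&\cong_\Gamma P^-+s[Q]+(1-2s)[Q]\\
 &\cong_\Gamma P^-+\eta[U]+Q^-+(1-2s)[Q]\\
 &\cong_\Gamma s[P]+Q^-+(1-2s)[Q]\\
 &\cong_\Gamma Q^-+(1-s)[Q].
\end{align*}
Together with $\Gamma$, the first extension is isomorphic to $P$ and the last to $Q$. Hence $P\cong Q$, and Proposition~\ref{ae} completes the proof of Theorem~\ref{main}.
\end{proof}

\section{Applications}\label{app}

\subsection{Computable spaces and cancellation}

\begin{corollary}\label{comp}
Let $P$, $Q$, and $R$ be finite probability spaces.
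\begin{enumerate}
\item $\delta(P)=0$ if and only if $P$ is computable. A computable space is effectively isomorphic to exactly the computable spaces of the same entropy.
\item If $P\times R$ and $Q\times R$ are effectively isomorphic, then so are $P$ and $Q$.
\end{enumerate}
\end{corollary}

\begin{proof}
A computable space has $\delta=0$. The converse follows from Lemma~\ref{alg} by comparison with $U$. Both $H$ and $\delta$ are additive under products. Now apply Theorem~\ref{main}.
\end{proof}

Noncomputable spaces can also be effectively isomorphic without being relabelings of each other.

\begin{example}
For arbitrary $p,r\in(0,1)$, the spaces
\[
 \tfrac12\bigl(p,\ 1-p,\ r,\ 1-r\bigr)\quad\text{and}\quad
 \tfrac12\bigl(1,\ pr,\ p(1-r),\ (1-p)r,\ (1-p)(1-r)\bigr)
\]
have the same two invariants. The case $p=r=1/2$ is Meshalkin's example.
\end{example}

\subsection{Rigidity}

Call $P$ \emph{rigid} if every finite probability space effectively isomorphic to $P$ is a relabeling of $P$.

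\begin{theorem}[Rigidity]\label{rigid}
Let $P$ have $n\ge2$ letters. If $n-1$ of its entries are algebraically independent over $\K$, then $P$ is rigid.
\end{theorem}

\begin{proof}
Let $Q$ satisfy condition (iii) of Theorem~\ref{main}. The entries of $P$ are pairwise non-associate irreducible polynomials in the $n-1$ independent entries. So the numbers $\ln P(a)$ are linearly independent over $\Q$ modulo $\K$. Complete them to a maximal independent family by numbers $y_1,\dots,y_r$ chosen among the $\ln Q(b)$, and write
\begin{equation}\label{model}
 \ln Q(b)=c_b+\sum_an_{ba}\ln P(a)+\sum_jm_{bj}y_j,
\end{equation}
with $c_b\in\K$ and $n_{ba},m_{bj}\in\Q$. The matrix $(m_{bj})$ has rank $r$. By \eqref{coord} and normalization,
\begin{equation}\label{moments}
\begin{gathered}
 \sum_bm_{bj}Q(b)=0,\qquad\sum_bn_{ba}Q(b)=P(a),\\
 \sum_bc_bQ(b)=0,\qquad\sum_bQ(b)=1.
\end{gathered}
\end{equation}

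For $P'$ in the open simplex and $y'\in\R^r$, define a positive vector $Q'$ by \eqref{model}, with $(P',y')$ in place of $(P,y)$. As a function of $y'$, the sum $\sum_bQ'(b)$ has positive definite Hessian. It also tends to infinity with $|y'|$. Indeed, for $y'\ne0$ the vector $(\sum_jm_{bj}y'_j)_b$ is nonzero and orthogonal to $Q$, so it has a positive coordinate. Thus the sum has a unique critical point, which depends analytically on $P'$. Let $F(P')$ be the corresponding vector $Q'$. The critical point equations are the first equations of \eqref{moments}, so $F(P)=Q$.

The exponents are rational and $e^{c_b}\in\K$. By the Tarski--Seidenberg theorem, the set of all $P'$ for which $(P',F(P'))$ satisfies \eqref{moments} is therefore semialgebraic over $\K$. It contains $P$, and by algebraic independence it contains a neighborhood of $P$. By analyticity it is the whole open simplex. Combining \eqref{model} and \eqref{moments}, we obtain
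\[
 \sum_bF(P')(b)\ln F(P'')(b)=\sum_aP'(a)\ln P''(a)
\]
for all $P'$ and $P''$ in the open simplex.

In particular, $H(F(P'))=H(P')$. Let $P'$ tend to the point mass at a letter $a$. Along a subsequence, $F(P')$ then tends to the point mass at some letter $b$. Taking $P''=P$, we get $Q(b)=P(a)$. The entries of $P$ are distinct and sum to one, so they account for all entries of $Q$.
\end{proof}

The zero set of a nonzero polynomial over $\K$ is an effectively closed null set. Hence every Martin-L\"of random point of the simplex is rigid, and so almost every finite probability space is rigid. For coins we obtain an exact criterion.

\begin{corollary}
Let $0<p<1$. The coin $(p,1-p)$ is rigid if and only if $p$ is not computable.
\end{corollary}

\begin{proof}
A noncomputable real is transcendental over $\K$, so Theorem~\ref{rigid} applies to it. For the converse, there is a unique $x\in(0,1/3)$ such that $(x,x,1-2x)$ has the same entropy as the coin. If $p$ is computable, then so is $x$, and Corollary~\ref{comp} applies.
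\end{proof}

The reals $p$ and $x$ in this proof always compute each other. Thus equal entropy and equal Turing degree together do not imply effective isomorphism.

\section{Concluding remarks}\label{concl}

We have classified finite probability spaces by the effective, stationary, and reversible rewriting of their two-sided ensembles. The proofs relativize to any oracle, with $\K$ replaced by the field of reals computable from it. For an oracle that computes $P$ and $Q$, the Dehn invariants vanish, and we recover the theorem of Keane and Smorodinsky.

Our construction gives no bound on the number of letters a code inspects. We have also not determined when a code converts $P$ to $Q$ in one direction only, although Lemma~\ref{div} gives a necessary condition. A natural next step is to find the corresponding classification for mixing Markov chains with arbitrary transition probabilities.

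\end{document}
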